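# Towards Learnware Markets That Evolve at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware market helps a user choose a trained model without seeing anyone's raw data. Liu, Tan, and Zhou (2024) proposed specifications that evolve with the market. They bounded a model's risk by a computable score, the developers' error $\widehat\varepsilon$, and the distance from the user's task to a mixture of market tasks. That distance can stay constant for arbitrarily large market size $C$. We replace it by a term that is never larger and that vanishes as $C$ grows, up to specification error, when the user's task is exchangeable with the developers' tasks. For every loss of negative type, including the 0–1, absolute, Hamming and Euclidean losses, the coefficient of $\widehat\varepsilon$ stays equal to one and the new term is $O(\widehat\varepsilon^{1/2}C^{-1/4}+C^{-1/2})$ in every dimension. This rate is minimax optimal. Negative type is also necessary: the multi-output versions of any other metric force a coefficient strictly above one. For arbitrary metrics the optimal coefficient is two.

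## 1 Introduction

In the *learnware paradigm* (Zhou 2016; Zhou and Tan 2024), developers deposit trained models together with short specifications, and users search this collection for a model to reuse. The standard specification is the Reduced Kernel Mean Embedding (RKME), a small weighted set summarizing the training inputs (Wu et al. 2023).

Liu, Tan, and Zhou (2024) observed that each learnware can also serve as a test for the others. Their method, ELSI, records the loss of a model on every RKME and averages these losses with weights fitted to the user. Their Theorem 4.1 bounds the user's risk by this average, plus the developers' error $\widehat\varepsilon$, a mixture residual, and sampling terms. The theorem does not say that the residual shrinks as learnwares arrive. Indeed, we show that ELSI can have constant regret in arbitrarily large markets of error-free learnwares. This leaves two questions:

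- *How fast can the evaluation of all models improve as the market grows?*
- *Can this be achieved while paying for the developers' error only once?*

Earlier work addresses parts of these questions. Better positive-weight quadrature (Hayakawa, Oberhauser, and Lyons 2022; Neumayer, Schäfer, and Ullrich 2026) improves each RKME but leaves the residual. Multiple-source adaptation (Mansour, Mohri, and Rostamizadeh 2009) pays the source error once for mixtures, and pays a divergence for other targets. Domain generalization gives rates in the number of labeled domains (Blanchard, Lee, and Scott 2011; Dwork, Hu, and Shao 2025). When labels come from imperfect models, however, the usual triangle-inequality argument (Crammer, Kearns, and Wortman 2008) doubles their error. Closest to our second question, Blanc (2026) removed this doubling for binary classification with corrupted labels; see also Klivans et al. (2026). We determine the metric losses for which it can be removed in a learnware market, and at what rate.

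Our contributions are as follows.

- We strengthen the theorem of Liu, Tan, and Zhou. For every user our error bound has the same leading constants as theirs. For exchangeable users the residual is replaced by a dimension-free rate in $C$. The key step is a Rademacher inequality for losses of negative type that uses only distances between pairs of models.
- We prove matching lower bounds. They show that the exponent $1/4$ is optimal and that negative type characterizes when coefficient one is attainable. To our knowledge, both facts are new.
- For finite label sets we give a convex quadratic program with coefficient one and rate $C^{-1/2}$. Our general procedure is information-theoretic, and we make no claim about its running time.

**Organization.** Sections 2 and 3 give the background and the setting. Section 4 presents the approach and its guarantees, Section 5 the lower bounds, and Section 6 the conclusion. All proofs are in the appendix.

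## 2 Preliminary

**Reduced Kernel Mean Embedding.** Let $k$ be a kernel on $\mathcal X$ with RKHS $\mathcal H_k$ and $k(x,x)\le B$. A distribution $P$ has embedding $\mu_P=\mathbb E_{x\sim P}k(x,\cdot)$. An RKME of an $m$-point sample is a set $R=\{(\beta_j,z_j)\}_{j=1}^n$, with $\beta$ in the probability simplex $\Delta^n$, whose embedding $\widetilde\mu=\sum_j\beta_jk(z_j,\cdot)$ approximates the empirical one. We require only RKHS error at most $\sqrt{B/n}$. Such a set exists because $n$ resampled points have mean squared error at most $B/n$.

**Losses of Negative Type.** A pseudometric $\ell$ on $\mathcal Y$ has *negative type* if, for all finite families of labels and real coefficients,

$$\sum_i\alpha_i=0\quad\Longrightarrow\quad\sum_{i,j}\alpha_i\alpha_j\ell(y_i,y_j)\le0.\tag{1}$$

Examples are the 0–1 loss, tree metrics, and the $\ell_p$ distances for $1\le p\le2$ (Deza and Laurent 1997). The $\ell_p$ distances on $\mathbb R^3$ with $p>2$ do not have negative type (Koldobsky 2005).

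A *multi-output version* of a metric $\ell_0$ is a finite sum $\ell(y,y')=\sum_jq_j\ell_0(y_j,y'_j)$ with $q_j\ge0$. For example, the Hamming loss is a multi-output version of the 0–1 loss. This operation preserves negative type.

## 3 Formulation

The loss $\ell$ is a pseudometric, and $\mathcal L_{\mathcal D}(f,g)=\mathbb E_{x\sim\mathcal D}\,\ell(f(x),g(x))$. All models and ground-truth functions lie in a class $\mathcal F$. Following Liu, Tan, and Zhou, we assume that $\ell_{f,g}:x\mapsto\ell(f(x),g(x))$ satisfies

$$\|\ell_{f,g}\|_{\mathcal H_k}\le U\qquad\text{for all }f,g\in\mathcal F.\tag{2}$$

They write $\mathcal F$ for the class of all functions. Our upper bounds include that case. It forces $\mathcal X$ to be finite for any nonzero loss (Appendix A), so we allow any class, and our lower bounds refer to this formulation. We assume measurability throughout and treat minima as attained. Near-minimizers would cost an arbitrarily small additive term.

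**Submitting Stage.** Developer $c\in[C]$ has a distribution $\mathcal D_c$ and a ground truth $h_c$. She submits a model $f_c$ with $\mathcal L_{\mathcal D_c}(f_c,h_c)\le\varepsilon$, and an RKME $R_c$ of $m$ i.i.d. inputs from $\mathcal D_c$.

**Deploying Stage.** The user has a distribution $\mathcal D_u$ and a fixed unknown ground truth $h_u$. She uploads an RKME $R_u$ of unlabeled inputs, an option that ELSI also offers. Write $\mathcal L_u(f)=\mathcal L_{\mathcal D_u}(f,h_u)$, and let $\widehat\varepsilon$ be a deterministic upper bound on $\varepsilon+\max_c\mathcal L_{\mathcal D_c}(h_c,h_u)$.

We take the user's sample size $m_u$ to equal $m$. A user with more data can subsample. Users with less data are covered if developers submit one RKME per dyadic subsample size, in which case $m$ below is at least half of the smaller original size. Equal sizes are needed only for Definition 3.1.

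For $c\in[C]\cup\{u\}$, define the pseudometric

$$d_c(f,g)=\sum_j\beta_{c,j}\,\ell(f(z_{c,j}),g(z_{c,j}))=\langle\ell_{f,g},\widetilde\mu_c\rangle .$$

The *evolvable specification* of $f$ is $L_f=(d_c(f,f_c))_{c\in[C]}$. The *mixture residual* of $w\in\Delta^C$ is $\zeta_w=\|\widetilde\mu_u-\sum_cw_c\widetilde\mu_c\|_{\mathcal H_k}$. Put

$$r=U\sqrt{\frac BC},\qquad s_0=U\sqrt B\,(m^{-1/2}+n^{-1/2}),\qquad s_\delta=s_0+U\sqrt{\frac{2B\ln((C+1)/\delta)}m}.$$

In two-sided form and with an explicit remainder, Theorem 4.1 of Liu, Tan, and Zhou reads as follows. With probability at least $1-\delta$, for all $w$ and $f$,

$$|\mathcal L_u(f)-w^\top L_f|\le\widehat\varepsilon+U\zeta_w+2s_\delta.\tag{3}$$

Their residual uses the user's empirical embedding, which changes $\zeta_w$ by at most $\sqrt{B/n}$.

Growth alone cannot help every user, since the market might consist of copies of one learnware. We use the following standard way to relate the market to its users.

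**Definition 3.1.** The user is *typical* if there is a random $f_0\in\mathcal F$ such that the pairs $(R_u,f_0),(R_1,f_1),\dots,(R_C,f_C)$ are exchangeable.

The model $f_0$ appears only in the analysis. The definition covers tasks drawn i.i.d. from any population. It also covers *any fixed collection* of $C+1$ learnwares in random order, with the first playing the user. Our expectations are then leave-one-out averages. No overlap between distributions and no mixture structure is assumed.

## 4 Our Approach

Section 4.1 states the guarantees, Section 4.2 gives the construction behind them, and Section 4.3 gives an efficient variant.

### 4.1 Evolvable Score and Learnware Identification

The market first computes a *proxy* $a\in\mathcal F$ that stands in for $h_u$. Evaluating models against a proxy follows Chuang, Torralba, and Jegelka (2020). To combine the proxy with the evolvable specification, define

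$$\rho_w(g)=\operatorname{median}\{\,w^\top L_g,\ d_u(a,g),\ w^\top L_g+U\zeta_w\,\},$$

$$S_w(f)=\inf_{g\in\mathcal F}\{d_u(f,g)+\rho_w(g)\}.$$

The second formula is the extension device of McShane (1934).

**Theorem 4.1.** *Let $\xi=(d_u(a,h_u)-\widehat\varepsilon)_+$. For every user and every proxy, with probability at least $1-\delta$, for all $w\in\Delta^C$ and $f\in\mathcal F$,*

$$|\mathcal L_u(f)-S_w(f)|\le\widehat\varepsilon+\min\{U\zeta_w,\ \xi\}+2s_\delta.\tag{4}$$

*Given $\mathcal F$, $U$ and $\widehat\varepsilon$, the market can compute $a$ from the learnwares and $R_u$ so that, for a typical user:*

*(a) if $\ell$ has negative type, then*

$$\mathbb E\,\xi\le6\sqrt{\widehat\varepsilon\,r}+8r+2s_0;$$

*(b) if $\ell$ is the 0–1 loss on any label set, or the absolute loss on an interval and $\mathcal F$ contains the constant function at an endpoint, then $\mathbb E\,\xi\le O(r)+s_0$ with an absolute constant;*

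*(c) for every pseudometric $\ell$, $\ \mathbb E(\xi-\widehat\varepsilon)_+\le3r+2s_0$.*

The right side of (4) never exceeds that of (3). Part (a) is the main result: the residual vanishes while $\widehat\varepsilon$ keeps coefficient one. Part (b) is the analogue here of the binary result of Blanc (2026). Part (c) is the classical factor-two argument, included because we show that it is optimal for general metrics.

The proofs use $s_0$ only as a bound on $U\,\mathbb E\|\widetilde\mu_c-\mu_{\mathcal D_c}\|$. Sharper quadrature bounds can therefore be substituted, and $s_0$ and $s_\delta$ may be dropped when the embeddings are exact.

The rate also holds at a prescribed confidence level.

**Theorem 4.2.** *Let $\ell$ have negative type, let the user be typical, and let $2/C\le\delta<1/3$. Put $r_\delta=r\ln(C+1)/\sqrt\delta$. The market can compute a proxy such that, with probability at least $1-3\delta$, inequality (4) holds and*

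$$\xi\le s_\delta+O\Big(\sqrt{(\widehat\varepsilon+s_\delta)\,r_\delta}+r_\delta\Big),$$

*with an absolute constant.*

Both $\widehat\varepsilon$ and $s_\delta$ can increase with $C$, because they control the worst learnware in the market. In expectation this can be avoided. Let $\bar\varepsilon$ be an upper bound on the *mean* error $\mathbb E\,\mathcal L_{\mathcal D_1}(f_1,h_u)$.

**Corollary 4.3.** *For a loss of negative type and a typical user, the market can compute a proxy with*

$$\mathbb E\sup_{f\in\mathcal F}|\mathcal L_u(f)-d_u(f,a)|\le\bar\varepsilon+6\sqrt{\bar\varepsilon\,r}+8r+3s_0.$$

*If $\widehat f$ minimizes $d_u(\cdot,a)$ over $f_1,\dots,f_C$, then its expected regret $\mathbb E[\mathcal L_u(\widehat f)-\min_c\mathcal L_u(f_c)]$ is at most twice this bound.*

### 4.2 Constructing the Proxy

Fitting a single function to the developers' outputs can double their error. The market instead tries to imitate the model that a developer would have submitted for the user's task. It discards the models of half the learnwares and hides the user among them. It then assigns new models to that half so that, whichever $g$ is the ground truth, they are nearly as accurate as the models of the first half.

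**Algorithm 1: Proxy Construction**

*Input:* the learnwares, $R_u$, a threshold $\tau\ge0$, and $\eta\in[0,1]$.

1. Set $N=\lceil C/2\rceil$ and $\varphi(t)=(t-\tau)_+$.
2. List $R_{N+1},\dots,R_{2N-1},R_u$ in uniformly random order as $R'_1,\dots,R'_N$. Let $d'_i$ be the pseudometric of $R'_i$, and let $J$ be the user's position.
3. By a rule that does not use $J$, choose $a_1,\dots,a_N\in\mathcal F$ to minimize
$$G(a_1,\dots,a_N)=\sup_{g\in\mathcal F}\sum_{i=1}^N\big[\varphi(d'_i(a_i,g))-\varphi(L_{g,i})-\eta L_{g,i}\big].$$
4. Return $a=a_J$.

The objective is a one-sided, transductive relative of outcome indistinguishability (Dwork et al. 2021). The penalty $\eta L_{g,i}$ produces an offset Rademacher process (cf. Liang, Rakhlin, and Sridharan 2015).

The difficulty is to bound that process. Assumption (2) controls one pair of models across many tasks, whereas here $g$ is compared with a *different* model on each task. Lemma A.2 uses negative type to reduce the second situation to the first.

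### 4.3 An Efficient Procedure for Finite Label Sets

Suppose $|\mathcal Y|=K$. Replace Step 3 by choosing soft labels $p_{i,j}\in\Delta^K$ for the points of the $R'_i$ to minimize $\sum_y\|\Gamma_y\|_{\mathcal H_k}^2$, where

$$\Gamma_y=\sum_{i\le N,\,j\le n}\Big[\beta'_{i,j}\,p_{i,j}(y)\,k(z'_{i,j},\cdot)-\beta_{i,j}\,\mathbf 1[f_i(z_{i,j})=y]\,k(z_{i,j},\cdot)\Big].$$

This is a kernel form of multiaccuracy (Kim, Ghorbani, and Zou 2019), whose link to optimal error for binary labels is due to Blanc (2026). It is a convex quadratic program in $NnK$ variables and needs no knowledge of $\mathcal F$, $U$ or $\bar\varepsilon$. Score each model by

$$Q(f)=\sum_{j,y}\beta_{u,j}\,p_{J,j}(y)\,\ell(f(z_{u,j}),y).$$

**Proposition 4.4.** *If $\mathcal F$ contains the constant functions and the user is typical, then for every pseudometric $\ell$,*

$$\mathbb E\sup_{f\in\mathcal F}|\mathcal L_u(f)-Q(f)|\le\bar\varepsilon+\sqrt{8K}\,r+2s_0.$$

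## 5 Lower Bounds

All instances in this section use the Gaussian kernel, so $B=1$. They have i.i.d. tasks, a typical user, a common ground truth, and exact embeddings. Unless stated otherwise, the input and output dimensions may grow with $C$.

### 5.1 The Mixture Residual Need Not Evolve

**Proposition 5.1.** *(a) For every $C$ there is a binary classification instance with $U=4$ and $\widehat\varepsilon=0$ on which every rule that selects a model using only the RKMEs and $L_{f_1},\dots,L_{f_C}$ has expected regret at least $0.19-1/C$.*

*(b) For every $\alpha>0$ there are a fixed population of tasks on the real line and a constant $c_\alpha>0$ such that, for all $C$, $\min_w\zeta_w\ge c_\alpha C^{-\alpha}$ with probability at least $1/2$.*

Part (a) applies to the selection rule $\arg\min_c w^\top L_{f_c}$ of ELSI. On the same instance, Corollary 4.3 gives regret at most $64/\sqrt C$. Part (b) shows that the residual admits no general polynomial rate even in dimension one.

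### 5.2 Optimality of the Rates and Coefficients

Fix $C$, $U$ and $\widehat\varepsilon$. For a given loss, call error $\gamma$ *unavoidable with probability $q$* if there is a class $\mathcal F$ satisfying (2) with the following property. For every possibly randomized score $S$ computed from $\mathcal F$, the learnwares and $R_u$, some instance has

$$\mathbb P\Big(\sup_{f\in\mathcal F}|\mathcal L_u(f)-S(f)|\ge\gamma\Big)\ge q.$$

**Theorem 5.2.** *Let $0\le\widehat\varepsilon\le U/32$, and let $\ell_0$ be a metric on at least two labels.*

*(a) For each $p\in[1/C,1]$, there is a multi-output version of $\ell_0$ for which error*

$$\widehat\varepsilon+\frac1{64}\Big(\sqrt{\widehat\varepsilon\,r/\sqrt p}+r/\sqrt p\Big)$$

*is unavoidable with probability $p/4$.*

*(b) If $\ell_0$ does not have negative type, there is a multi-output version for which error $(1+c_0)\widehat\varepsilon$ is unavoidable with probability $1/4$. Here $c_0>0$ depends only on $\ell_0$.*

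*(c) For some finite metric, error $2\widehat\varepsilon$ is unavoidable with probability $1/4$.*

Part (a) with $p=1$ matches the market term of Theorem 4.1(a) up to an absolute constant. With $p=16\delta\le1$ it matches that of Theorem 4.2 up to the logarithm. Part (c) matches the coefficient two in Theorem 4.1(c).

Together the theorems give a dichotomy. Fix $U$ and $0<\widehat\varepsilon\le U/32$, and consider the minimax value of $\mathbb E(\sup_f|\mathcal L_u(f)-S(f)|-\widehat\varepsilon)_+$ with exact embeddings, in the worst case over classes and multi-output versions of $\ell_0$. **It is $\Theta(C^{-1/4})$ if $\ell_0$ has negative type, and it stays bounded away from zero otherwise.**

## 6 Conclusion

A growing market can evaluate every model on a typical user's task even when that task is far from all mixtures of market tasks. We found the optimal rate of this evolution and the losses for which the developers' error is paid only once. Attaining the rate efficiently for large output spaces remains open.

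## Appendix

### A. Rademacher Inequalities

Throughout, $\sigma_i$ and $\sigma'_i$ are independent uniform signs. We use three known results.

- **Contraction** (Meir and Zhang 2003). If each $\psi_i$ is $\lambda$-Lipschitz, then for bounded real functions $b$ and $t_i$,
$$\mathbb E\sup_g\Big[b(g)+\sum_i\sigma_i\psi_i(t_i(g))\Big]\le\mathbb E\sup_g\Big[b(g)+\lambda\sum_i\sigma_it_i(g)\Big].$$
- **VC bound** (see Devroye and Lugosi 2001). A family of sets $T\subseteq[N]$ with VC dimension $V$ has $\mathbb E\sup_T\sum_{i\in T}\sigma_i=O(\sqrt{VN})$.
- **Disambiguation** (Alon et al. 2021). Consider a class of $\{0,1,*\}$-valued functions on $M\ge2$ points, whose largest set shattered by the values $0,1$ has size $V$. There is a family of $\exp(O(V\ln^2M))$ binary functions such that each member of the class agrees with one of them wherever it is not $*$.

In the next two lemmas, $d_1,\dots,d_N$ are the pseudometrics of any fixed finitely supported probability measures.

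**Lemma A.1.** *Let $b_1,\dots,b_N$ be independent and centered. Let $g,g'\in\mathcal F$ be random, with arbitrary dependence on the $b_i$. Then*

$$\mathbb E\sum_ib_id_i(g,g')\le U\Big(B\sum_i\mathbb Eb_i^2\Big)^{1/2}.$$

*Proof.* The sum equals $\langle\ell_{g,g'},\sum_ib_i\widetilde\mu_i\rangle\le U\|\sum_ib_i\widetilde\mu_i\|$. Moreover, $\mathbb E\|\sum_ib_i\widetilde\mu_i\|^2\le B\sum_i\mathbb Eb_i^2$. ∎

In particular, suppose that on $M$ points the functions $\ell_{g,g'}$ realize every pattern in $\{0,\lambda\}^M$, where $\lambda>0$. Choosing the pattern $\lambda\mathbf 1[\sigma_i=1]$ gives $M\lambda/2\le U\sqrt{BM}$, so

$$M\le4U^2B/\lambda^2.\tag{5}$$

This proves the finiteness claim in Section 3.

For fixed $f_1,\dots,f_N\in\mathcal F$, define

$$\Psi(\theta)=\mathbb E_\sigma\sup_{g\in\mathcal F}\sum_{i=1}^N(\sigma_i-\theta)\,d_i(f_i,g).$$

**Lemma A.2.** *If $\ell$ has negative type and $0<\theta\le1/3$, then $\Psi(\theta)\le5U\sqrt{BN}/(9\theta)$.*

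*Proof.* Fix any choice $g_\sigma\in\mathcal F$ for each sign vector $\sigma$. Each $d_i$ satisfies (1), being a nonnegative combination of losses. Give $g_\sigma$ the coefficient $2^{-N}(\sigma_i-\theta)$ and give $f_i$ the coefficient $\theta$. These coefficients sum to zero, so

$$\mathbb E\big[(\sigma_i-\theta)(\sigma'_i-\theta)\,d_i(g_\sigma,g_{\sigma'})\big]+2\theta\,\mathbb E\big[(\sigma_i-\theta)\,d_i(f_i,g_\sigma)\big]\le0.$$

Let

$$b_i=\theta^2-(\sigma_i-\theta)(\sigma'_i-\theta)=\theta(\sigma_i+\sigma'_i)-\sigma_i\sigma'_i.$$

These variables are independent and centered, with $\mathbb Eb_i^2=1+2\theta^2$. Since $\theta^2d_i\ge0$, summing over $i$ and applying Lemma A.1 gives

$$2\theta\,\mathbb E\sum_i(\sigma_i-\theta)d_i(f_i,g_\sigma)\le\mathbb E\sum_ib_id_i(g_\sigma,g_{\sigma'})\le U\sqrt{BN(1+2\theta^2)}.$$

Finally, $\sqrt{1+2\theta^2}\le10/9$, and the choice of the $g_\sigma$ was arbitrary. ∎

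### B. Proofs for Section 4

Write $h=h_u$ and $e_c=U\|\widetilde\mu_c-\mu_{\mathcal D_c}\|$. By (2), $|d_c(f,g)-\mathcal L_{\mathcal D_c}(f,g)|\le e_c$ for all $f,g$. Hence

$$L_{h,c}\le\mathcal L_{\mathcal D_c}(f_c,h)+e_c\le\widehat\varepsilon+e_c.\tag{6}$$

Given $\mathcal D_c$, the empirical embedding has mean error at most $\sqrt{B/m}$. Changing one input changes that error by at most $2\sqrt B/m$. Thus $\mathbb Ee_c\le s_0$. By McDiarmid's inequality and a union bound, the event

$$\mathcal E=\{e_c\le s_\delta\text{ for all }c\in[C]\cup\{u\}\}$$

has probability at least $1-\delta$.

**Proof of (3) and (4).** For all $g,g'$, assumption (2) gives $|d_u(g,g')-\sum_cw_cd_c(g,g')|\le U\zeta_w$. Together with $|d_c(f,h)-L_{f,c}|\le L_{h,c}$ and (6), this proves (3) on $\mathcal E$. It also gives

$$d_u(g,g')\le w^\top L_g+w^\top L_{g'}+U\zeta_w.\tag{7}$$

We claim that $d_u(g,g')\le\rho_w(g)+\rho_w(g')$. Always $\rho_w(g)\ge w^\top L_g$. Moreover, either $\rho_w(g)=w^\top L_g+U\zeta_w$ or $\rho_w(g)\ge d_u(a,g)$. If the first alternative holds for $g$ or for $g'$, the claim follows from (7). Otherwise it follows from the triangle inequality through $a$.

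Taking $g=h$ in the definition of $S_w$ gives $S_w(f)\le d_u(f,h)+\rho_w(h)$. For every $g$, the claim gives

$$d_u(f,g)+\rho_w(g)\ge d_u(f,g)+d_u(g,h)-\rho_w(h)\ge d_u(f,h)-\rho_w(h).$$

So $|S_w(f)-d_u(f,h)|\le\rho_w(h)$. On $\mathcal E$,

$$\rho_w(h)=\min\big\{w^\top L_h+U\zeta_w,\ \max\{w^\top L_h,\,d_u(a,h)\}\big\}\le\widehat\varepsilon+s_\delta+\min\{U\zeta_w,\xi\}.$$

Adding $e_u\le s_\delta$ proves (4). ∎

**Lemma B.1.** *For a typical user, the output of Algorithm 1 satisfies*

$$\mathbb E\varphi(d_u(a,h))\le\mathbb E\varphi(L_{h,1})+\eta\,\mathbb EL_{h,1}+\frac{2+\eta}N\,\mathbb E\Psi\Big(\frac\eta{2+\eta}\Big).$$

*If $\ell$ has negative type and $\eta>0$, the last term is at most $8r/\eta$.*

*Proof.* Let $f'_i$ be the model belonging to $R'_i$, with $f_0$ for the user. Conditional on the order drawn in Step 2, the $2N$ pairs $(R_i,f_i),(R'_i,f'_i)$ have an exchangeable law that does not depend on that order. So $J$ is uniform and independent of these pairs. Therefore

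$$\mathbb E\varphi(d_u(a,h))=\frac1N\mathbb E\sum_i\varphi(d'_i(a_i,h))\le\mathbb E\varphi(L_{h,1})+\eta\,\mathbb EL_{h,1}+\frac1N\mathbb EG(f'_1,\dots,f'_N).$$

The inequality takes $g=h$ in $G(a_1,\dots,a_N)$ and then uses minimality.

Put $t_i=d_i(f_i,g)$, $t'_i=d'_i(f'_i,g)$ and $\psi(t)=\varphi(t)+\eta t/2$. The $i$-th summand of $G(f'_1,\dots,f'_N)$ is $\psi(t'_i)-\psi(t_i)-\eta(t_i+t'_i)/2$. Swapping the $i$-th pairs of the two halves preserves the law, so

$$\begin{aligned}\mathbb EG(f'_1,\dots,f'_N)&=\mathbb E\sup_g\sum_i\Big[\sigma_i\big(\psi(t'_i)-\psi(t_i)\big)-\frac\eta2(t_i+t'_i)\Big]\\&\le2\,\mathbb E\sup_g\sum_i\Big[\sigma_i\psi(t_i)-\frac\eta2t_i\Big]\\&\le(2+\eta)\,\mathbb E\Psi\Big(\frac\eta{2+\eta}\Big).\end{aligned}$$

The last step is contraction with $\lambda=1+\eta/2$. For negative type, Lemma A.2 and $N\ge C/2$ bound the last term of the statement by

$$\frac{5(2+\eta)^2}{9\eta}\,U\sqrt{B/N}\le\frac{5\sqrt2\,r}{\eta}\le\frac{8r}\eta.\qquad∎$$

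**Proof of Theorem 4.1(a).** Take $\tau=\widehat\varepsilon$. By (6), $\mathbb E\varphi(L_{h,1})\le s_0$ and $\mathbb EL_{h,1}\le\widehat\varepsilon+s_0$. Lemma B.1 gives

$$\mathbb E\xi\le\eta\widehat\varepsilon+8r/\eta+2s_0.$$

If $\widehat\varepsilon\ge8r$, take $\eta=\sqrt{8r/\widehat\varepsilon}$. Otherwise take $\eta=1$ and use $\widehat\varepsilon\le\sqrt{8\widehat\varepsilon r}$. In both cases $\eta\widehat\varepsilon+8r/\eta\le6\sqrt{\widehat\varepsilon r}+8r$. ∎

**Proof of Theorem 4.1(b).** Take $\tau=\widehat\varepsilon$ and $\eta=0$. By Lemma B.1 it suffices to show $\Psi(0)=O(U\sqrt{BN})$. Draw a point $z_i$ from each $R_i$ according to its weights. By Jensen's inequality it suffices to bound

$$\mathbb E_\sigma\sup_g\sum_i\sigma_i\ell(f_i(z_i),g(z_i))$$

for fixed $z_1,\dots,z_N$.

For the 0–1 loss, suppose the sets $\{i:g(z_i)\ne f_i(z_i)\}$ shatter $T$. Then some $g_0$ has $g_0(z_i)=f_i(z_i)$ for all $i\in T$, and the functions $\ell_{g,g_0}$ realize all binary patterns there. By (5), $|T|\le4U^2B$, and the VC bound applies.

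For the absolute loss with endpoint $y_0$, we have $|g(z_i)-f_i(z_i)|=|\ell_{g,y_0}(z_i)-\ell_{f_i,y_0}(z_i)|$. Contraction and Lemma A.1 give the bound $U\sqrt{BN}$. ∎

**Proof of Theorem 4.1(c).** Let $\varphi(t)=(t-\widehat\varepsilon)_+$ and $\psi(t)=(t-2\widehat\varepsilon)_+$. Let $a$ minimize $\sum_{i\le N}\varphi(L_{a,i})$ over $\mathcal F$. The triangle inequality gives

$$\sum_{i\le N}\psi(d_i(a,h))\le\sum_{i\le N}[\varphi(L_{a,i})+\varphi(L_{h,i})]\le2\sum_{i\le N}\varphi(L_{h,i}).$$

Since $a$ depends only on the first half, exchangeability yields

$$\mathbb E\psi(d_u(a,h))\le2s_0+\frac1N\mathbb E\sup_g\sum_i[\psi(d'_i(g,h))-\psi(d_i(g,h))].$$

Swapping, contraction and Lemma A.1 bound the last term by $2U\sqrt{B/N}\le3r$. Finally, $\psi(d_u(a,h))=(\xi-\widehat\varepsilon)_+$. ∎

**Proof of Theorem 4.2.** The use of disambiguation here follows Dwork, Hu, and Shao (2025). Put $\tau=\widehat\varepsilon+s_\delta$ and $\gamma=A(r_\delta+\sqrt{\tau r_\delta})$, where $A\ge1$ is a large absolute constant. Let

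$$\mathcal V=\{g\in\mathcal F:L_{g,i}\le\tau\text{ for all }i\le N\}.$$

In Step 3, replace $G$ by $G'(a_1,\dots,a_N)=\max_{g\in\mathcal V}|\{i:d'_i(a_i,g)>\tau+\gamma\}|$, with value zero if $\mathcal V$ is empty. As in Lemma B.1,

$$\mathbb P\big(h\in\mathcal V,\ d_u(a,h)>\tau+\gamma\big)\le\mathbb EG'(f'_1,\dots,f'_N)/N.\tag{8}$$

Fix the $2N$ pairs. Each $g$ marks a pair $0$ if its distance to that pair's model, on that pair's RKME, is at most $\tau$. It marks the pair $1$ if the distance exceeds $\tau+\gamma$, and $*$ otherwise.

Suppose $V$ pairs are shattered. Apply Lemma A.2 to them with $\theta=\gamma/(4(\tau+\gamma))$, choosing for each $\sigma$ a function with mark $1$ where $\sigma_i=1$ and mark $0$ elsewhere. This gives

$$\frac{V\gamma}4\le\frac V2\big[(1-\theta)(\tau+\gamma)-(1+\theta)\tau\big]\le\frac{5U\sqrt{BV}}{9\theta}.$$

Thus $\sqrt V\le9U\sqrt B(\tau+\gamma)/\gamma^2$. Since $\gamma^2/(\tau+\gamma)\ge Ar_\delta/2$, we obtain

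$$V\le\frac{324\,\delta C}{A^2\ln^2(C+1)}.$$

For $A$ large enough, the markings therefore have a disambiguation $\mathcal T$ with $\log_2|\mathcal T|\le\delta C/2$.

Now swap the $i$-th pairs of the two halves independently at random. A fixed member of $\mathcal T$ vanishes on the first half and has at least $j$ ones on the second with probability at most $2^{-j}$. Hence

$$\mathbb EG'(f'_1,\dots,f'_N)\le\sum_{j\ge1}\min\{1,2^{\delta C/2-j}\}\le1+\delta C/2.$$

So (8) is at most $2/C+\delta\le2\delta$. On $\mathcal E$, inequality (4) holds and $h\in\mathcal V$. With probability at least $1-3\delta$ we therefore have both (4) and $\xi\le s_\delta+\gamma$. ∎

**Proof of Corollary 4.3.** Take $\tau=0$. Lemma B.1 gives $\mathbb Ed_u(a,h)\le(1+\eta)(\bar\varepsilon+s_0)+8r/\eta$. Choose $\eta$ as in part (a), with $\bar\varepsilon$ in place of $\widehat\varepsilon$. Then use $|\mathcal L_u(f)-d_u(f,a)|\le e_u+d_u(a,h)$. Minimizing a score incurs regret at most twice its uniform error. ∎

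**Proof of Proposition 4.4.** The triangle inequality gives $|Q(f)-d_u(f,h)|\le Q(h)$. Averaging over $J$ as in Lemma B.1,

$$\mathbb EQ(h)=\mathbb EL_{h,1}+\frac1N\mathbb E\sum_y\langle\ell_{y,h},\Gamma_y\rangle\le\bar\varepsilon+s_0+\frac{U\sqrt K}N\Big(\mathbb E\sum_y\|\Gamma_y\|^2\Big)^{1/2}.$$

The labels assigned by the $f'_i$ are feasible for the program. For them, $(\Gamma_y)_y=\sum_i(\Phi'_i-\Phi_i)$, where

$$\Phi_i=\Big(\sum_j\beta_{i,j}\mathbf 1[f_i(z_{i,j})=y]\,k(z_{i,j},\cdot)\Big)_y\in\mathcal H_k^K$$

has norm at most $\sqrt B$, and $\Phi'_i$ is defined likewise. Swapping shows that the cross terms have mean zero, so the expected optimum is at most $4BN$. Using $N\ge C/2$ and adding $\mathbb Ee_u\le s_0$ completes the proof. ∎

### C. Proofs for Section 5

Let $\mathcal X_M=\{x_1,\dots,x_M\}$ be the vertices of a regular simplex, scaled so that $k(x_i,x_j)=1/2$ for $i\ne j$. The Gram matrix is $(I+\mathbf 1\mathbf 1^\top)/2$. Hence functions on $\mathcal X_M$ satisfy

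$$\|\alpha\mathbf 1+v\|_{\mathcal H_k}\le\sqrt2\,(|\alpha|+\|v\|_2).\tag{9}$$

Our tasks on $\mathcal X_M$ are point masses, whose RKMEs are exact for all $m$ and $n$.

**Proof of Proposition 5.1.** (a) Take $M=2C$, $h_u=0$ and $\mathcal F=\{0\}\cup\{\mathbf 1-\mathbf 1_T:|T|\le2\}$. By (9), assumption (2) holds with $U=4$. Draw $I_u$ and all $I_c,I'_c$ independently and uniformly from $[M]$. Developer $c$ has task $x_{I_c}$ and submits the model that is zero exactly on $\{x_{I_c},x_{I'_c}\}$. The user has task $x_{I_u}$.

Let $T=\{I_1,\dots,I_C\}$. The event $I_u\notin T$ has probability at least $1/2$. Independently of it, some $I'_c$ equals $I_u$ with probability at least $1-e^{-1/2}$, and then the best model has risk zero.

The vectors $L_{f_c}$ reveal $I'_c$ only if it lies in $T$. Otherwise $I'_c$ is conditionally uniform on at least $C$ indices. So, given $I_u\notin T$, the selected model has risk one except with probability at most $1/C$. The expected regret is at least $(1-e^{-1/2})/2-1/C\ge0.19-1/C$.

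(b) Fix an integer $D\ge2/\alpha$ and $D+2$ distinct real points. The Gaussian kernel is strictly positive definite, so the embeddings of distributions on these points form a $(D+1)$-dimensional simplex. It contains a $D$-dimensional sphere of some radius $\varrho>0$. Draw tasks uniformly from this sphere.

A cap of radius $t$ has measure $O_{D,\varrho}(t^D)$. So for some $c>0$, with probability at least $1/2$, every developer is at distance at least $cC^{-1/D}$ from the user. If $\nu$ is the outward unit normal at $\widetilde\mu_u$, then

$$\langle\widetilde\mu_u-\widetilde\mu_i,\nu\rangle=\|\widetilde\mu_u-\widetilde\mu_i\|^2/(2\varrho).$$

Averaging with weights $w$ gives $\zeta_w\ge c^2C^{-2/D}/(2\varrho)$. ∎

All parts of Theorem 5.2 come from one construction. It hides an independent bit at each task while keeping most distances nearly constant.

**Lemma C.1.** *Let $p\in[1/C,1]$ and $M=\lceil2pC\rceil+1$. Suppose there are labels $y^\sigma$ and $y(\sigma,\omega)$, for $\sigma\in\{\pm\}$ and $\omega\in\{\pm\}^{M-1}$, whose mutual distances are at most $\Lambda$ and which satisfy, for some constants $D$ and $\kappa$:*

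1. *$\ell(y^\sigma,y(\sigma,\omega))\le\widehat\varepsilon$;*
2. *$\ell(y(+,\omega),y(-,\omega))\ge2\gamma$;*
3. *$\ell(y(\sigma,\omega),y(\sigma',\omega'))=D+\kappa\mathbf 1[\sigma\ne\sigma']$ whenever $\omega\ne\omega'$.*

*If $4\Lambda+3|\kappa|\sqrt{pC}\le U$, then error $\gamma$ is unavoidable with probability $p/4$.*

*Proof.* For $v\in\{\pm\}^M$, define $h_v(x_i)=y(v_i,v_{-i})$ on $\mathcal X_M$. Let $f_{i,\sigma}$ equal $y^\sigma$ at $x_i$ and agree with $h_{(+,\dots,+)}$ elsewhere. Let $\mathcal F$ consist of all these functions.

If $v\ne v'$, then $v_{-i}=v'_{-i}$ for at most one $i$. By condition 3, every $\ell_{f,g}$ therefore agrees outside at most three points with a $[0,\Lambda]$-valued function $\alpha\mathbf 1+\kappa\mathbf 1_T$, where $\alpha\in\{0,D\}$. By (9) and $M\le4pC$,

$$\|\ell_{f,g}\|_{\mathcal H_k}\le\sqrt2\big(\Lambda+|\kappa|\sqrt M+\sqrt3\Lambda\big)\le4\Lambda+3|\kappa|\sqrt{pC}\le U.$$

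Let each task be $x_M$ with probability $1-p$, and otherwise uniform on the remaining points. Draw $v$ uniformly and let $h_v$ be the common ground truth. A developer with task $x_i$ submits $f_{i,v_i}$, whose error is at most $\widehat\varepsilon$ by condition 1.

With probability at least $p\,(1-pC/(M-1))\ge p/2$, the user has a task $x_i$ that no developer has. Condition on such a configuration of tasks, on $v_{-i}$, and on the market's randomness. The score is then the same for both values of $v_i$.

Let $f$ be the candidate ground truth with $v_i=+$. Its risk is zero if $v_i=+$, and at least $2\gamma$ if $v_i=-$. So $S(f)$ errs by at least $\gamma$ with conditional probability at least $1/2$. By averaging, some fixed $v$ gives failure probability at least $p/4$. ∎

**Proof of Theorem 5.2.** A random label on a finite probability space is a multi-output label, with one output per sample point. Expected loss is then a multi-output version of $\ell_0$, and we may rescale it freely.

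*(a)* Name two labels $0$ and $1$, and scale their distance to one. For $b\in[0,1]$, let $Z_\omega$ be independent bits with mean $(1+b)/2$. Set

$$y(+,\omega)=Z_\omega,\qquad y(-,\omega)=1-Z_\omega,\qquad y^+=1,\qquad y^-=0.$$

The distances in conditions 1 and 2 are $(1-b)/2$ and $1$. Also $D=(1-b^2)/2$, $\kappa=b^2$ and $\Lambda=1$. The excess error is thus linear in $b$ while $\kappa$ is quadratic, which is the source of the exponent $1/4$.

Put $r'=U/\sqrt{pC}=r/\sqrt p$ and $t=\max\{r',\sqrt{\widehat\varepsilon r'}\}/32$, so that $t\le U/32$. Take $b=t/(\widehat\varepsilon+t)$ and multiply the loss by $2(\widehat\varepsilon+t)$. Conditions 1–3 then hold with

$$\gamma=\widehat\varepsilon+t,\qquad\Lambda=2(\widehat\varepsilon+t)\le U/8,\qquad\kappa=\frac{2t^2}{\widehat\varepsilon+t}\le\frac{r'}{16}.$$

So $4\Lambda+3\kappa\sqrt{pC}\le U/2+3U/16\le U$. Lemma C.1 applies, and $t\ge(r'+\sqrt{\widehat\varepsilon r'})/64$.

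*(b)* Take coefficients violating (1), and normalize their positive and negative parts to distributions $P$ and $P'$. Scale the union of their supports to have diameter one. Writing $\ell_0(P,P')$ for the mean distance between independent draws, we have

$$\chi:=\ell_0(P,P)+\ell_0(P',P')-2\ell_0(P,P')\in(0,2].$$

Start from the unit-scale construction in (a) with $b=\chi/8$. Append two blocks of outputs, each of weight $b^2/\chi=b/8$:

- In the first block, draw all $y(+,\omega)$ from $P$ and all $y(-,\omega)$ from $P'$, independently.
- In the second block, exchange $P$ and $P'$.

In both blocks, let $y^+$ and $y^-$ be a fixed point of the supports.

The new blocks contribute $-b^2$ to $\kappa$, so now $\kappa=0$. The distance in condition 1 is at most $(1-b)/2+b/4=(2-b)/4$. The distance in condition 2 is at least $1$, and $\Lambda\le17/16$.

Multiply the loss by $4\widehat\varepsilon/(2-b)\le16\widehat\varepsilon/7$. Then $4\Lambda\le10\widehat\varepsilon\le U$. Lemma C.1 applies with $p=1$ and

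$$\gamma=\frac{2\widehat\varepsilon}{2-b}\ge\Big(1+\frac\chi{16}\Big)\widehat\varepsilon.$$

*(c)* Assume $\widehat\varepsilon>0$, since the claim is otherwise trivial. In units of $\widehat\varepsilon$, set

$$\ell(y^\sigma,y(\sigma,\omega))=1,\qquad\ell(y^\sigma,y(-\sigma,\omega))=3,\qquad\ell(y(+,\omega),y(-,\omega))=4,$$

and let all other distances between distinct labels be $2$.

The triangle inequality could fail only along two edges of lengths $(1,1)$ or $(1,2)$. Two adjacent edges of length $1$ have their outer endpoints at distance $2$. A label at distance $1$ from one end of an edge of length $4$ is at distance $3$ from the other end. So $\ell$ is a metric. Lemma C.1 applies with $p=1$, $\kappa=0$, $\Lambda=4\widehat\varepsilon$ and $\gamma=2\widehat\varepsilon$. ∎
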